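# A Subexponential Frucht Theorem for Permutation Group Equivariant Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear layers that are equivariant to the automorphism group of a graph are spanned by the homomorphism matrices of that graph. To obtain the layers of a given group $\Gamma\le S_n$ in this way, one needs a graph whose automorphism group acts as $\Gamma$ on $n$ of its vertices. The classical constructions use at least $|\Gamma|$ vertices, which can be exponential in $n$ even when all orbits are small. We show that polynomially many vertices suffice for every group with orbits of bounded size. For an arbitrary group, $2^{a+o(n)}$ vertices suffice, where $a$ is the largest degree of an alternating composition factor. Our graphs have additional automorphisms that fix all $n$ data vertices, and this is unavoidable: we construct groups with orbits of size at most $8$ that are not isomorphic to the automorphism group of any graph of subexponential size.

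## 1. Introduction

Many kinds of data are symmetric under a group $\Gamma$ of permutations of their coordinates. A neural network that respects this symmetry is built from $\Gamma$-equivariant linear maps between tensor powers of $\mathbb R^n$. When $\Gamma$ is the automorphism group of a graph, Pearce-Crump and Knottenbelt (2024), building on Mančinska and Roberson (2020), described these maps for all tensor orders at once by counting homomorphisms into the graph. They proposed to reach all other finite groups through the theorem of Frucht (1939), by which every finite group occurs as the automorphism group of some graph.

This proposal raises two issues. The layers depend on how $\Gamma$ permutes the coordinates, so the graph must reproduce that action. The graph should also be small. Bouwer (1969) settled the first issue: every permutation group is the restriction of the automorphism group of a graph to an invariant set of vertices. This paper is about the second.

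The constructions of Frucht and Bouwer spend at least one vertex on each group element. Liebeck (1983) proved that a graph whose automorphism group is isomorphic to $A_n$ has exponentially many vertices, and Jaffke et al. (2020) studied the size of graphs that induce a prescribed permutation group. Small graphs are known in special cases. The parity gadgets of Cai et al. (1992) handle groups with orbits of size two. For a fixed finite group $B$ with abelian Sylow subgroups, the short primitive positive definitions of Bulín and Kompatscher (2023) handle the subgroups of $B^m$. For general $B$, the definitions of Aichinger et al. (2014) have exponential length. We know of no earlier bound $2^{o(n)}$ that covers all $2$-groups, or all groups with bounded orbits.

Our construction has two stages. We first show that a group with orbits of size at most $b$ is defined by equations of degree at most $b$ over prime fields. We then enforce these equations by constraints on three vertices at a time, using auxiliary actions of a free group that maps onto $\Gamma$.

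Section 4 establishes the following results.

1. If the orbits of $\Gamma\le S_n$ have size at most $b$, then a graph with $n^{O(b^4\log b)}$ vertices induces $\Gamma$. Its homomorphism matrices give all $\Gamma$-equivariant linear layers of all orders.
2. Every $\Gamma\le S_n$ is induced by a graph with $2^{a+O(n^{12/13}\log^2 n)}$ vertices. Thus only an alternating composition factor of linear degree can force exponential size.
3. Both statements fail if the automorphism group must be isomorphic to $\Gamma$, as in Frucht's theorem.

*Notation.* We write $[n]=\{1,\dots,n\}$. Groups act on the left, logarithms are to base $2$, and implied constants are absolute. A function from a group to a field is extended linearly to the group algebra.

## 2. Permutation Group Essentials

Our reference for permutation groups is Dixon and Mortimer (1996). We write $\operatorname{alt}(\Gamma)$ for the largest $u\ge5$ such that $A_u$ is a composition factor of $\Gamma$, and set $\operatorname{alt}(\Gamma)=0$ if there is none.

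**Definition 2.1.** A **structure** is a finite set together with a list of nonempty relations on it. Its **size** is the number of elements plus the total length of the tuples in its relations. A graph or structure **induces** $\Gamma\le\operatorname{Sym}(\Omega)$ if it contains $\Omega$, its automorphisms preserve $\Omega$, and their restrictions to $\Omega$ are exactly the elements of $\Gamma$.

The restriction map may have a kernel. Three standard reductions let us work with structures and with subgroups.

**Lemma 2.2.**

1. If a structure of size $s$ induces $\Gamma$, then so does a simple graph with $O(s)$ vertices.
2. If a structure of size $s$ induces a subgroup of index $t$ in $\Gamma$, then a structure of size $O(ts)$ induces $\Gamma$.
3. If structures of sizes $s_1,\dots,s_t$ induce groups on disjoint sets, then a structure of size $O(s_1+\dots+s_t)$ induces their direct product.

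The proof is in Appendix A.

**Remark 2.3.** Suppose that a homomorphism maps each of finitely many normal subgroups onto the same perfect group $W$. Then it maps their intersection onto $W$, because $N\cap N'$ contains $[N,N']$.

## 3. Permutation Group Equivariant Linear Layer Functions

For $\Gamma\le S_n$, the space $\operatorname{Hom}_\Gamma((\mathbb R^n)^{\otimes k},(\mathbb R^n)^{\otimes l})$ consists of the matrices $W$, indexed by $[n]^l\times[n]^k$, that satisfy $W_{\gamma I,\gamma J}=W_{I,J}$ for all $\gamma\in\Gamma$.

A $(k,l)$-bilabelled graph $\boldsymbol H$ is a graph $H$ with an input $k$-tuple and an output $l$-tuple of vertices. For a graph $G$, the $(I,J)$-entry of the homomorphism matrix $X^G_{\boldsymbol H}$ counts the homomorphisms $H\to G$ that send the output tuple to $I$ and the input tuple to $J$.

**Theorem 3.1** (Mančinska and Roberson, 2020; Pearce-Crump and Knottenbelt, 2024). If $G$ has $N$ vertices, then the matrices $X^G_{\boldsymbol H}$ of the $(k,l)$-bilabelled graphs span $\operatorname{Hom}_{\operatorname{Aut}(G)}((\mathbb R^N)^{\otimes k},(\mathbb R^N)^{\otimes l})$.

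**Proposition 3.2.** If $G$ induces $\Gamma\le S_n$, then for all $k,l$ the $[n]^l\times[n]^k$ submatrices of the matrices $X^G_{\boldsymbol H}$ span $\operatorname{Hom}_\Gamma((\mathbb R^n)^{\otimes k},(\mathbb R^n)^{\otimes l})$.

*Proof.* Such a submatrix of an $\operatorname{Aut}(G)$-equivariant matrix is $\Gamma$-equivariant. Conversely, a $\Gamma$-equivariant matrix padded with zeros is $\operatorname{Aut}(G)$-equivariant. Now apply Theorem 3.1. ∎

It therefore remains to find a small graph that induces $\Gamma$.

## 4. Construction Result using Free Groups

### 4.1. Defining Equations of Low Degree

Let $\Gamma\le S_n$ have orbits $O_1,\dots,O_m$ of size at most $b$, where $b\ge2$, and put $\Sigma=\prod_i\operatorname{Sym}(O_i)$.

**Definition 4.1.** A function $\Sigma\to\mathbb F_p$ has **degree at most $r$** if it is a sum of functions that each depend on at most $r$ of the $m$ coordinates.

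**Lemma 4.2.** For every $K\le\Sigma$, each homomorphism $\chi:K\to(\mathbb F_p,+)$ is the restriction of a function of degree at most $b-1$.

**Proposition 4.3.** Let $\sigma\in\Sigma$. Suppose that, for each prime $p\le b$, every function $\Sigma\to\mathbb F_p$ of degree at most $b$ that vanishes on $\Gamma$ also vanishes at $\sigma$. Then $\sigma\in\Gamma$.

Both are proved in Appendix A. The lemma combines the basis theorem of Jennings (1941) with the usual averaging over the cosets of a Sylow subgroup.

### 4.2. Enforcing Linear Relations

Each equation in Proposition 4.3 is a long sum of local terms. A graph cannot simply add these terms one at a time, because a partial sum may have exponentially many translates under $\Gamma$. We pass to a free group, where more functions with few translates are available.

Let $F$ be the free group on a set $\mathcal A$ of $d\ge1$ letters, and fix a prime $p$.

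**Definition 4.4.** The **size** of $f:F\to\mathbb F_p$ is the least cardinality of an $F$-set with a point $x$ such that $f(w)$ depends only on $wx$. The **cost** of a finite set $\mathcal F$ of functions is the sum of their sizes.

A map $E:\mathcal F\to\mathbb F_p$ **respects** a linear relation $\sum_j\lambda_jf_j=0$ among members of $\mathcal F$ if $\sum_j\lambda_jE(f_j)=0$. It is **additive** if it respects every relation with at most three terms. The set $\mathcal F$ **enforces** a relation if it contains the functions involved and every additive $E$ respects the relation.

**Proposition 4.5.** Let $Q_1,\dots,Q_t$ be finite quotients of $F$, and put $M=\sum_i|Q_i|$ and $h=\max_i|Q_i|$. For $x\in Q_i$, let $\delta_x:F\to\mathbb F_p$ be the indicator function of the words that map to $x$. Then a set of cost $(pdM)^{O(\log 2h)}$ contains all the $\delta_x$ and enforces every linear relation among them.

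The proof, in Appendix A, establishes the relations modulo a power of the Jacobson radical and then repeatedly doubles that power. It uses the free derivatives of Fox (1953). Its treatment of $I/I^2$ is modelled on the embedding of Lewin (1974).

### 4.3. Small Graphs for the $\Gamma$-Equivariant Layer Functions

We can now prove the first main result.

**Theorem 4.6.** Let $2\le b\le n$. If every orbit of $\Gamma\le S_n$ has size at most $b$, then $\Gamma$ is induced by a simple graph with $n^{O(b^4\log b)}$ vertices.

*Proof.* Choose a surjection $F\to\Gamma$ with $d\le n^2$. For each nonempty $I\subseteq[m]$ with $|I|\le b$, let $Q_I$ be the restriction of $\Gamma$ to $\bigcup_{i\in I}O_i$. For these quotients, $h\le b^{b^2}$ and $M\le n^bb^{b^2}$. For each prime $p\le b$, Proposition 4.5 gives a set $\mathcal F_p$ of cost $n^{O(b^4\log b)}$. For each $f\in\mathcal F_p$, choose a smallest $F$-set $X_f$ with a point $x_f$ and a function $\tilde f$ such that $f(w)=\tilde f(wx_f)$.

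Form the disjoint union of $[n]$, the groups $Q_I$ and the sets $X_f$. The group $F$ acts on this union. Call the points of $[n]$, the identities $1_I\in Q_I$ and the points $x_f$ *base points*. For each ordered triple of base points, with repetitions allowed, take its $F$-orbit as a ternary relation. This structure has size $n^{O(b^4\log b)}$. Since $F$ acts on it by automorphisms, every element of $\Gamma$ extends to an automorphism.

Conversely, let $\alpha$ be an automorphism. On any three base points, $\alpha$ agrees with some element of $F$. In particular, it restricts to some $\sigma\in\Sigma$ on $[n]$. Comparing $1_I$ with each point of $\bigcup_{i\in I}O_i$ shows that $\alpha(1_I)$ is the restriction $\sigma_I$ of $\sigma$ to these orbits.

Fix $p\le b$ and set $E(f)=\tilde f(\alpha x_f)$ for $f\in\mathcal F_p$. Any three values of $E$ are the values of the corresponding functions at a single word, so $E$ is additive. For $x\in Q_I$, comparing the base point of $X_{\delta_x}$ with $1_I$ shows that $E(\delta_x)$ is $1$ if $x=\sigma_I$ and $0$ otherwise.

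Now let $\sum_I f_I$ be a function of degree at most $b$ that vanishes on $\Gamma$, where $f_I$ depends on the coordinates in $I$. Then
$$\sum_I\sum_{x\in Q_I}f_I(x)\,\delta_x=0 .$$
The set $\mathcal F_p$ enforces this relation, so $\sum_If_I(\sigma_I)=0$. Proposition 4.3 gives $\sigma\in\Gamma$. Hence the structure induces $\Gamma$, and Lemma 2.2 turns it into a graph. ∎

The second main result has no hypothesis on the orbits.

**Theorem 4.7.** Every $\Gamma\le S_n$ with $n\ge2$ is induced by a simple graph with at most
$$2^{\operatorname{alt}(\Gamma)+O(n^{12/13}\log^2n)}$$
vertices. If $\Gamma$ is solvable, then $2^{O(n^{4/5}\log^2 n)}$ vertices suffice.

Appendix B proves this by finding a subgroup of small index that splits into a factor with small orbits and factors built from alternating groups. Proposition 3.2 now gives the layers.

**Corollary 4.8.** Let $G$ be the graph that Theorem 4.6 or Theorem 4.7 provides for $\Gamma$. For all $k$ and $l$, the weight matrices of the $\Gamma$-equivariant linear layers from $(\mathbb R^n)^{\otimes k}$ to $(\mathbb R^n)^{\otimes l}$ are exactly the finite sums
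$$W=\sum_{\boldsymbol H}\lambda_{\boldsymbol H}\,X^G_{\boldsymbol H}\big|_{[n]^l\times[n]^k},\qquad\lambda_{\boldsymbol H}\in\mathbb R .$$

### 4.4. Comparison with Frucht's Theorem

The actions on the sets $X_f$ need not factor through $\Gamma$. The next theorem, proved in Appendix C, shows that such additional symmetry is necessary.

**Theorem 4.9.** For every $n$ divisible by $16$, there is a $2$-group $\Gamma\le S_n$ with orbits of size at most $8$ such that every graph $G$ with $\operatorname{Aut}(G)\cong\Gamma$ has at least $2^{n/64-O(\sqrt n)}$ vertices.

For these groups, every graph supplied by Frucht's theorem is exponentially large, whereas Theorem 4.6 obtains all their layers from a graph of polynomial size.

## 5. Limitations and Feasibility

The exponents above are large and have not been optimised. We bound the size of $G$, and do not bound the bilabelled graphs or the time needed to count their homomorphisms. For one fixed pair $(k,l)$ it is cheaper to list the orbits of $\Gamma$ on tuples; the purpose of $G$ is to encode all orders together.

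We do not address whether the factor $2^{\operatorname{alt}(\Gamma)}$ is necessary. Our auxiliary actions may leave the variety of groups generated by $\Gamma$, so Theorem 4.6 does not settle the conjecture of Bulín and Kompatscher on short definitions. The general bound in Theorem 4.7 uses two cited results that depend on the classification of finite simple groups. The other results do not.

## 6. Conclusion

We have shown that the equivariant linear layers of any permutation group with bounded orbits come from a single graph of polynomial size. A graph of subexponential size suffices whenever the alternating composition factors have degree $o(n)$. Both bounds require the graph to have more symmetry than the data. It remains open whether every solvable permutation group is induced by a graph of quasipolynomial size.

## Appendix A. Proofs

### Proof of Lemma 2.2

(1) Give all elements one colour. For each tuple $(x_1,\dots,x_r)$ in a relation $R$, add a vertex of colour $R$, and join it to each $x_j$ through a new vertex of colour $(R,j)$. Number the colours $1,\dots,c$. Add a path $p_0,\dots,p_c$, and join $p_i$ to every vertex of colour $i$. Finally, attach two leaves to each path vertex and one leaf to every other vertex.

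An automorphism of the uncoloured graph preserves the set of leaves, and hence the path. It fixes $p_0$, the only path vertex with no coloured neighbour. It therefore preserves all colours, so the graph induces the automorphism group of the structure.

(2) Let $K$ be the subgroup. For each left coset representative $\gamma$, take a copy of its structure, using the same relation symbols in all copies. Give each copy a hub that is related to all its elements. Add one further copy of $\Omega$, and relate the point $x$ of copy $\gamma$ to $\gamma x\in\Omega$.

An automorphism that sends copy $\gamma$ to copy $\gamma'$ acts on $\Omega$ as an element of $\gamma'K\gamma^{-1}\subseteq\Gamma$. Conversely, given $g\in\Gamma$, write $g\gamma=\gamma'k$ with $k\in K$. Send copy $\gamma$ to copy $\gamma'$ by an automorphism that induces $k$.

(3) Take the disjoint union, with separate relation symbols, and mark each part by a unary relation. ∎

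### Proof of Lemma 4.2

We use the following theorem (Jennings, 1941; Quillen, 1968). Let $\mathcal P$ be a finite $p$-group, let $\Delta$ be the augmentation ideal of $\mathbb F_p\mathcal P$, and put $\mathcal P_j=\{g:g-1\in\Delta^j\}$. Each $\mathcal P_j/\mathcal P_{j+1}$ is elementary abelian. Lift a basis of it to elements of *weight* $j$, and list all these elements in any order as $z_1,z_2,\dots$. Then the monomials $\prod_i(z_i-1)^{e_i}$ with $0\le e_i<p$ and $\sum_ie_i\operatorname{weight}(z_i)\ge j$ form a basis of $\Delta^j$, for every $j\ge0$.

Let $P$ be a Sylow $p$-subgroup of $K$, let $P^{(i)}$ be its restriction to $O_i$, and put $\mathcal P=\prod_iP^{(i)}$. In a suitable basis, $\mathcal P$ acts on each $\mathbb F_p^{O_i}$ by unitriangular matrices. Thus $\Delta^b$ annihilates $\mathbb F_p^n$. It follows that $\mathcal P_b=1$, so every weight is less than $b$.

Choose $x_1,\dots,x_s\in P$ lifting bases of the groups $(P\cap\mathcal P_j)/(P\cap\mathcal P_{j+1})$. Complete them to a list $y_1,\dots,y_t,x_1,\dots,x_s$ as in the theorem. Since $|P|=p^s$, the monomials in the $x_i-1$ form a basis of $\mathbb F_pP$. Hence each element of $\mathbb F_p\mathcal P$ is uniquely $\sum_YYu_Y$, where $Y$ runs over the monomials in the $y_i-1$ and $u_Y\in\mathbb F_pP$. Define
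$$\eta\Big(\sum_YYu_Y\Big)=\chi(u_1).$$
For a group element $g$, the term $u_1$ has augmentation $1$. Therefore
$$\eta(gx)=\eta(g)+\chi(x)\qquad(x\in P).\tag{1}$$

The linear extension of $\chi$ kills $1$ and the square of the augmentation ideal of $\mathbb F_pP$. So $\eta$ kills every basis monomial other than the $x_i-1$, and in particular it kills $\Delta^b$. Write $g=\prod_ig_i$ with $g_i\in P^{(i)}$. Expanding $\prod_i(1+(g_i-1))$ gives
$$\eta(g)=\sum_{|I|<b}\eta\Big(\prod_{i\in I}(g_i-1)\Big).$$

Fix a left transversal of $P^{(i)}$ in $\operatorname{Sym}(O_i)$ for each $i$. For $\sigma\in\Sigma$, write $\sigma_i=t_ig_i$ accordingly, and set $\eta(\sigma)=\eta(\prod_ig_i)$. This extension has degree at most $b-1$, and it satisfies (1) for all $g\in\Sigma$.

By (1), the function $\chi-\eta$ is constant on each left coset of $P$ in $K$. Thus $\sum_t(\chi-\eta)(kt)$ is independent of $k\in K$, where $t$ runs over a left transversal of $P$ in $K$. Consequently
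$$|K:P|\,\chi(k)=\text{constant}+\sum_t\eta(kt).$$
The right side has degree at most $b-1$, and $|K:P|$ is invertible in $\mathbb F_p$. ∎

### Proof of Proposition 4.3

Let $\bar\Gamma$ be the set of all $\sigma$ that satisfy the hypothesis. Let $f$ have degree at most $b$ and vanish on $\Gamma$, and let $\sigma\in\bar\Gamma$. Applying the hypothesis to the left translates of $f$ gives $f(\gamma\sigma)=0$ for all $\gamma\in\Gamma$. So $\tau\mapsto f(\tau\sigma)$ vanishes on $\Gamma$, and hence on $\bar\Gamma$. Thus $\bar\Gamma$ is closed under multiplication and is a group containing $\Gamma$.

Indicator functions of degree two show that $\Gamma$ and $\bar\Gamma$ have the same restriction to any one or two orbits. Let $B_i$ be their common restriction to $O_i$.

Suppose that $\Gamma\ne\bar\Gamma$, so that $m\ge2$. Choose a maximal tuple of normal subgroups $N_i\trianglelefteq B_i$ for which the images $K$ and $\bar K$ of the two groups in $\prod_iB_i/N_i$ differ. Some factor, say the first, is nontrivial. Let $W$ be a minimal normal subgroup of that factor, regarded as a subgroup of the product.

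Maximality gives $KW=\bar KW$, so $K\cap W\neq\bar K\cap W$. Both intersections are normal in $B_1/N_1$. Hence
$$W\le\bar K,\qquad K\cap W=1,\qquad\bar K=W\rtimes K .$$

*Suppose that $W$ is nonabelian*, and therefore perfect. The groups $K$ and $\bar K$ have the same projection to each pair of factors. So for each $i\ge2$, the normal subgroup $\{k\in K:k_1\in W,\ k_i=1\}$ projects onto $W$ in the first factor. By Remark 2.3, so does the intersection of these subgroups. That intersection is $K\cap W=1$, a contradiction.

*Suppose that $W$ is an elementary abelian $p$-group*, so that $p\le b$. Let $\Gamma_1$ consist of the $\sigma\in\bar\Gamma$ whose first coordinate maps into $W$. Its image in $\bar K$ centralises $W$, and so equals $W\times\{k\in K:k_1\in W\}$. Project to the direct factor $W$ and apply a nonzero linear form. This gives a nonzero homomorphism $\Gamma_1\to\mathbb F_p$ that vanishes on $\Gamma\cap\Gamma_1$.

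By Lemma 4.2, this homomorphism extends to a function of degree at most $b-1$ on $\Sigma$. Multiply it by the indicator of the condition that $\sigma_1$ lies in $B_1$ and maps into $W$. The product has degree at most $b$ and vanishes on $\Gamma$, but not on $\bar\Gamma$. This is again a contradiction. ∎

### Proof of Proposition 4.5

**Three rules.** The following are immediate from Definition 4.4.

- **(a)** A union of sets enforces all linear combinations of the relations that they enforce.
- **(b)** A relation is enforced by its functions together with its partial sums.
- **(c)** Let $L$ be a linear operator on functions. If $\mathcal F$ enforces $\sum_j\lambda_jf_j=0$, then $L\mathcal F$ enforces $\sum_j\lambda_jLf_j=0$. Indeed, if $E$ is additive on $L\mathcal F$, then $E\circ L$ is additive on $\mathcal F$.

**Integration.** Put $\Lambda=\mathbb F_pF$. For a letter $a$, the Fox derivative $\partial_a:F\to\Lambda$ is determined by
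$$\partial_a1=0,\qquad\partial_a(av)=\partial_av+v,\qquad\partial_a(a'v)=\partial_av\quad(a'\in\mathcal A,\ a'\ne a).$$
It satisfies
$$w-1=\sum_a(a-1)\,\partial_aw .\tag{2}$$
Define $(\int_a\varphi)(w)=\varphi(\partial_aw)$.

Suppose that $\varphi$ and all $\varphi_a$ depend only on the image of a point $x_0$ in an $F$-set $X$. Then
$$\varphi+\textstyle\sum_a\int_a\varphi_a\quad\text{has size at most }p|X|.\tag{3}$$
To see this, let $a$ act on $X\times\mathbb F_p$ by $(x,c)\mapsto(ax,c+\varphi_a(x))$, and follow the point $(x_0,0)$. Also, the size of a product of functions is at most the product of their sizes.

**The filtration.** Put $\Lambda_i=\mathbb F_pQ_i$, and let $J_i$ be its Jacobson radical. A relation among the $\delta_x$ is a tuple of coefficient functions $f_i:Q_i\to\mathbb F_p$ whose pullbacks to $F$ sum to zero. Let $\mathcal R_\ell$ be the space of relations in which each $f_i$ kills $J_i^\ell$. It is the annihilator of the image of $\Lambda$ in $\bigoplus_i\Lambda_i/J_i^\ell$. It is invariant under inversion of group elements, because inversion induces an anti-automorphism of each $\Lambda_i$.

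Given $E$, put $e_i=\sum_{x\in Q_i}E(\delta_x)\,x\in\Lambda_i$. By duality, $E$ respects $\mathcal R_\ell$ if and only if
$$\text{some }u\in\Lambda\text{ satisfies }u\equiv e_i\pmod{J_i^\ell}\text{ for every }i.\tag{4}$$
Since $J_i^h=0$, it suffices to enforce $\mathcal R_\ell$ for some $\ell\ge h$.

**The case $\ell=1$.** Start with all the $\delta_x$. For each pair $i,j$, use rule (b) to enforce a basis of the relations that involve only $Q_i$ and $Q_j$. Partial sums have size at most $M^2$, so the cost is $(2M)^{O(1)}$. For additive $E$, each pair $(e_i,e_j)$ is then the image of an element of $\Lambda$.

Each $\Lambda_i/J_i$ is the product of the algebras $\Lambda/\mathfrak m$, over the maximal two-sided ideals $\mathfrak m$ that contain the kernel of $\Lambda\to\Lambda_i$. The elements $e_i$ agree in each $\Lambda/\mathfrak m$ in which they are defined. The Chinese remainder theorem gives (4).

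**From $\ell$ to $2\ell$: the construction.** Let $\mathcal F$ contain all $\delta_x$ and enforce $\mathcal R_\ell$. For $x\in Q_i$, $y\in Q_j$ and $z\in Q_k$, put
$$\theta^a_{xyz}=\delta_x\cdot\textstyle\int_a(\delta_{y^{-1}}\delta_z).$$
If $\partial_aw=\sum_vc_vv$, then
$$T_a^{ijk}(w):=\sum_{x,y,z}\theta^a_{xyz}(w)\,x\otimes y\otimes z=\sum_vc_v\,w\otimes v^{-1}\otimes v$$
in $\Lambda_i\otimes\Lambda_j\otimes\Lambda_k$. Define a linear map, both on $\Lambda^{\otimes3}$ and on $\Lambda_i\otimes\Lambda_i\otimes\Lambda_j$, by
$$\beta_a(x\otimes y\otimes z)=xy\otimes z-xya^{-1}\otimes az .$$
Applying $v\mapsto wv^{-1}\otimes v$ to (2) gives
$$\sum_a\beta_a\big(T_a^{iij}(w)\big)=w\otimes1-1\otimes w\quad\text{in }\Lambda_i\otimes\Lambda_j.\tag{5}$$

We enlarge $\mathcal F$ in two ways.

First, add its images under all operators
$$f\mapsto f\cdot\textstyle\int_a(\delta_y\delta_z),\qquad f\mapsto\delta_x\cdot\int_a(f\delta_z).$$
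There are at most $2dM^2$ of them, and each multiplies sizes by at most $pM^2$.

Second, enforce every coordinate of (5). Such a coordinate is a relation among the functions $\theta^a_{xyz}$, $\delta_x$ and $\delta_z$, with $x,y\in Q_i$ and $z\in Q_j$. Enforce $\delta_z=\sum_{x\in Q_i}\delta_x\delta_z$ by rule (b), and substitute. The $\delta_x$ with $x\in Q_i$ have disjoint supports, so the result splits into one relation for each $x$. Every partial sum of that relation has the form $\delta_x(\varphi+\sum_a\int_a\varphi_a)$, where $\varphi$ and the $\varphi_a$ factor through $Q_i\times Q_j$. By (3) and rule (b), all these relations can be enforced at cost $(pdM)^{O(1)}$.

The enlarged set therefore costs at most $(pdM)^{O(1)}$ times as much as $\mathcal F$.

**From $\ell$ to $2\ell$: the verification.** Let $E$ be additive on the enlarged set, and take $u$ as in (4). Put
$$T_a^{ijk}=\sum_{x,y,z}E(\theta^a_{xyz})\,x\otimes y\otimes z,\qquad T_a=(T_a^{ijk})_{i,j,k}\in\Big(\bigoplus_i\Lambda_i\Big)^{\otimes3}.$$
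By rule (c) and the first enlargement, contracting any one slot of $T_a$ with an element of $\mathcal R_\ell$ gives zero. For the middle slot, this uses the invariance of $\mathcal R_\ell$ under inversion.

Let $I$ be the kernel of $\Lambda\to\bigoplus_i\Lambda_i/J_i^\ell$. It follows that the image of $T_a$ in $(\bigoplus_i\Lambda_i/J_i^\ell)^{\otimes3}$ lies in $(\Lambda/I)^{\otimes3}$. Choose $S_a\in\Lambda^{\otimes3}$ with the same image, and set
$$\omega=\sum_a\beta_a(S_a)-u\otimes1+1\otimes u .$$
The second enlargement gives
$$\sum_a\beta_a(T_a^{iij})=e_i\otimes1-1\otimes e_j .\tag{6}$$
So $\omega$ vanishes in $(\Lambda_i/J_i^\ell)\otimes(\Lambda_j/J_j^\ell)$ for all $i,j$. Hence $\omega=\omega_1+\omega_2$ with $\omega_1\in I\otimes\Lambda$ and $\omega_2\in\Lambda\otimes I$.

Write $\operatorname{mul}(x\otimes y)=xy$. We claim that
$$e_i\equiv u+\operatorname{mul}(\omega_1)\pmod{J_i^{2\ell}}\quad\text{for every }i.\tag{7}$$
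Fix $i$ and put $N=J_i^\ell$. Taking $j=i$ in (6) gives, in $\Lambda_i\otimes\Lambda_i$,
$$\omega-(e_i-u)\otimes1+1\otimes(e_i-u)=\sum_a\beta_a(S_a-T_a^{iii}).\tag{8}$$
Define
$$\mu:N\otimes\Lambda_i+\Lambda_i\otimes N\to N/N^2,\qquad\mu(\xi_1+\xi_2)=\operatorname{mul}(\xi_1),$$
where $\xi_1\in N\otimes\Lambda_i$ and $\xi_2\in\Lambda_i\otimes N$. This is well defined, because the two summands intersect in $N\otimes N$. It sends the left side of (8) to $\operatorname{mul}(\omega_1)-(e_i-u)$.

The tensor $S_a-T_a^{iii}$ is a sum of tensors with at least one factor in $N$. The map $\beta_a$ sends each of them into $N\otimes\Lambda_i$ or into $\Lambda_i\otimes N$, and $\operatorname{mul}\circ\beta_a=0$. So $\mu$ kills the right side of (8). This proves (7), which is condition (4) for $2\ell$.

After $\lceil\log h\rceil$ doublings, all relations are enforced at the stated cost. ∎

## Appendix B. Groups with Large Orbits

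We prove Theorem 4.7 using four published facts.

- **(F1)** A primitive group of degree $u$ that does not contain $A_u$ has order less than $50u^{\sqrt u}$ (Maróti, 2002).
- **(F2)** A solvable primitive group of degree $u$ has order at most $u^4$ (Pálfy, 1982).
- **(F3)** Let $\phi$ map a transitive group of degree $s$ onto $A_u$, where $u>\max\{8,2+\log s\}$. Then $\phi$ maps each point stabiliser to a proper subgroup (Babai, 2016, Theorem 1.3.1).
- **(F4)** For $u\ge10$, a proper subgroup of $A_u$ of index less than $\binom u2$ is a point stabiliser (Dixon and Mortimer, 1996, Theorem 5.2A).

Theorem 4.6 covers bounded $n$, so assume that $n$ is large. Put $r=\lceil n^{1/13}\rceil$ and fix a prime $q$ with $r<q\le2r$.

**Step 1: Simplifying the orbits.** Start with $K=\Gamma$. Call an orbit *tame* if it has size at most $r^3$, or if it has a system of blocks of size at most $r$ on which $K$ induces the alternating or symmetric group. Singleton blocks are allowed. While some orbit $O$ is not tame, choose a system of $u\ge2$ blocks of $O$ that $K$ permutes primitively, and replace $K$ by the kernel of this action.

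If the blocks have size greater than $r$, the logarithm of the index of the kernel is at most $u\log u\le|O|\log n/r$. Otherwise (F1) applies and bounds it by $O(\sqrt{|O|}\log n)=O(|O|\log n/r)$. Each replacement at least halves the orbit of every point of $O$. The total index is therefore $2^{O(n\log^2n/r)}$.

Now pass to the subgroup that acts evenly on the chosen block system of each orbit of size greater than $r^3$. This costs a further index of at most $2^{n/r^3}$. The resulting group $K$ is subnormal in $\Gamma$.

Call an orbit of $K$ *wide* if it has $u>r^2$ blocks of size at most $r$ on which $K$ induces $A_u$. Then $u\le\operatorname{alt}(\Gamma)$. Every other orbit has size at most $r^3$.

**Step 2: Separating the alternating actions.** On a wide orbit, the subgroup that preserves every block acts as a group of order prime to $q$. So every epimorphism onto some $A_{u'}$ with $u'>r^2$ that factors through this orbit has the same kernel as the block action. Group the wide orbits by this kernel into sets $\Omega_1,\dots,\Omega_t$.

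Fix $j$, with block action $\phi:K\to A_u$. Since $\operatorname{Aut}(A_u)=S_u$, we can label the blocks of each orbit in $\Omega_j$ by $[u]$ so that $K$ permutes the labels through $\phi$. The union of the blocks labelled $i$ is *row* $i$. Each row has $\rho=|\Omega_j|/u$ points.

Let $O$ be an orbit outside $\Omega_j$, and suppose that $\phi$ factors through the action on $O$. Then $O$ is not wide, so $|O|\le r^3<ru<\binom u2$. By (F3) and (F4), $O$ maps equivariantly onto $[u]$, with fibres of size less than $r$. This makes $O$ wide, a contradiction.

As $A_u$ is simple, the kernel of the action on each such $O$ maps onto $A_u$. By Remark 2.3, so does the subgroup $K_j$ that fixes every point outside $\Omega_j$.

**Step 3: Permuting rows.** Each $q$-cycle in $A_u$ lifts to an element of $q$-power order in $K_j$. Blocks have fewer than $q$ points, so this lift has order $q$ and fixes pointwise every row that it preserves.

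Choose $\lfloor(u-1)/(q-1)\rfloor\ge2$ such cycles whose supports meet pairwise in $\{1\}$ and cover $[v]$, where $u-v\le q-2$. They generate $A_v$. Indeed, a transitive group generated by cycles of prime length is primitive, and the commutator of two of these cycles is a $3$-cycle, so Jordan's theorem applies.

Use the lifts to identify rows $1,\dots,v$ with the first row $R$. Then $K_j$ contains $A_v$, acting on $R\times[v]$ through the second coordinate and fixing all other points.

**Step 4: Acting within rows.** Let $D$ consist of the $g\in\operatorname{Sym}(R)$ such that $(g,g^{-1},1,\dots,1)\in K_j$.

Suppose that $(g,g',g'',1,\dots,1)\in K_j$. Dividing by its conjugate under $(1\,4\,5)$ gives $(g,1,1,g^{-1},1,\dots,1)$, so $g\in D$. Applying this to the product of $(g,g^{-1},1,\dots)$ and $(g',1,g'^{-1},\dots)$ shows that $D$ is a group. The commutator of these two elements is $([g,g'],1,\dots,1)$. Hence $K_j$ contains $\Gamma_j=L\rtimes A_v$, where
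$$L=\{(g_1,\dots,g_v)\in D^v:g_1\cdots g_v\in[D,D]\}.$$

Let $\hat K_j$ be the restriction of $K$ to $\Omega_j$, and let $z\in\hat K_j$ preserve every row, with components $z_i$. Since $K_j\trianglelefteq\hat K_j$, the commutator of $z$ with a $3$-cycle in $A_v$ lies in $K_j$. It is supported on three rows, so $z_iz_1^{-1}\in D$ for all $i\le v$. There are thus at most $(\rho!)^q|D|^{v-1}\le(\rho!)^q|L|$ such elements $z$. Consequently
$$|\hat K_j:\Gamma_j|\le u^q(\rho!)^q=2^{O(|\Omega_j|\log n/r)}.$$

Let $\Gamma_0\le K$ be the pointwise stabiliser of all wide orbits. Then $\Gamma_0\times\Gamma_1\times\dots\times\Gamma_t$ has index at most $\prod_j|\hat K_j:\Gamma_j|$ in $K$. Its index in $\Gamma$ is $2^{O(n\log^2n/r)}$.

**Step 5: A structure for $L\rtimes A_v$.** Write $D/[D,D]$ additively, and let $\bar g$ be the class of $g$. Take the following kinds of elements, each marked by a unary relation:

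- the indices $i\in[v]$ and the points $(x,i)\in R\times[v]$;
- the pairs $(g,i)\in D\times[v]$;
- the pairs $(c,S)$ with $c\in D/[D,D]$ and $S\subseteq[v]$;
- the tuples $o$ of distinct indices, up to even reordering.

Take the relations
$$\{((g,i),i)\},\qquad\{((g,i),(gx,i))\}\ \text{ for each }x\in R,$$
$$\{((c,S),(g,i),(c+\bar g,S\cup\{i\})):i\notin S\},\qquad\{(o,i,oi):i\notin o\},$$
where $oi$ is $o$ with $i$ appended. Use singleton relations to fix $(0,\varnothing)$, $(0,[v])$, the empty tuple, the tuple $(1,\dots,v)$, and each point in the remaining rows of $\Omega_j$.

An automorphism permutes the indices by some $\pi$, and sends $(1_D,i)$ to some $(g_i,\pi i)$. It then sends $(x,i)$ to $(g_ix,\pi i)$. By induction, it sends $(0,S)$ to $(\sum_{i\in S}\bar g_i,\pi S)$ and $o$ to $\pi o$. The fixed elements force $(g_i)\in L$ and $\pi\in A_v$.

Conversely, any such $(g_i)$ and $\pi$ define an automorphism, with $(g,i)\mapsto(g_ig,\pi i)$ and $(c,S)\mapsto(c+\sum_{i\in S}\bar g_i,\pi S)$. So this structure induces $\Gamma_j$. Its size is
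$$2^{v+O(\rho\log n)}\le2^{\operatorname{alt}(\Gamma)+O(n\log n/r^2)}.$$

**Step 6: Assembling the pieces.** The orbits of $\Gamma_0$ have size at most $r^3$. By Theorem 4.6, it is induced on the remaining points by a structure of size $2^{O(r^{12}\log^2n)}$. Lemma 2.2 now gives a graph for $\Gamma$ with
$$2^{\operatorname{alt}(\Gamma)+O((n/r+r^{12})\log^2n)}$$
vertices, as required.

If $\Gamma$ is solvable, put $b=\lceil n^{1/5}\rceil$ and take kernels as in Step 1 until all orbits have size at most $b$. There are at most $(n/b)\log n$ replacements, and by (F2) each has index at most $n^4$. Theorem 4.6 and Lemma 2.2 give the bound $2^{O(n^{4/5}\log^2 n)}$. ∎

## Appendix C. Groups with No Small Frucht Graph

We prove Theorem 4.9. Write $n=8m$ and $t=\lceil\sqrt{2m}\rceil$. For binary vectors, $\circ$ denotes the coordinatewise product and $|\cdot|$ the Hamming weight.

**Step 1: A code.** Take a uniformly random $(m/2)\times m$ matrix over $\mathbb F_2$. For a set $I$ of columns, put $\rho=\min\{|I|,m/2\}-t$. A given set of $\rho$ columns in $I$ spans all the others in $I$ with probability at most $2^{-t^2}$. There are at most $3^m$ choices of $I$ and this subset. So for some matrix, every $I$ has rank greater than $\rho$.

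Let $C$ be the kernel of such a matrix, and let $C_I$ consist of its vectors supported in $I$. Then $\dim C\ge m/2$, and
$$\dim C_I+\dim C_{[m]\setminus I}\le m/4+2t\quad\text{whenever }m/4\le|I|\le3m/4.\tag{9}$$

**Step 2: The group.** Let $R=\mathbb F_2[S,T]/(S^2,T^2)$, the group algebra of $\mathbb Z_2^2$. Write elements of $R^m$ as $\alpha+\beta S+\gamma T+\delta ST$, with coefficients in $\mathbb F_2^m$. Let $K=\mathbb F_2^m\times C$, where $(s,k)$ multiplies coordinate $i$ by $(1+S)^{s_i}(1+T)^{k_i}$.

Put $\tilde M=R^m/(C\cdot ST)$. The element $e=\mathbf 1S$ is fixed by $K$ in $\tilde M$. Define
$$M=\tilde M/\langle e\rangle,\qquad N=M^*,\qquad\Gamma=N\rtimes K .$$
The action on the unit vectors shows that $K$ is faithful on $M$, and hence on $N$. As $R$ is self-dual, $N$ embeds in $R^m$. So $\Gamma$ embeds in $(\mathbb Z_2\wr\mathbb Z_2^2)^m\le S_{8m}$, with orbits of size at most $8$.

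Suppose that $\operatorname{Aut}(G)=\Gamma$, where the vertex set $V$ of $G$ satisfies
$$|V|^2<2^{m/4-2t-1}.\tag{10}$$
We derive a contradiction, which proves the theorem.

**Step 3: Lifting small vectors.** Call $v\in M$ *small* if its $K$-orbit has at most $|V|^2$ elements. Let $\alpha+\beta S+\gamma T+\delta ST$ represent a small vector.

Its orbit under $\mathbb F_2^m$ has at least $2^{|\alpha|-1}$ elements, so $|\alpha|<m/4$. Its stabiliser in $C$ lies in
$$\{k\in C:k\circ\beta\in C\}=C_I\oplus C_{[m]\setminus I},$$
where $I$ is the support of $\beta$. By (9) and (10), either $|\beta|<m/4$ or $|\beta|>3m/4$.

Thus a small $v$ has a unique lift $\tilde v\in\tilde M$ with $|\beta|<m/2$, and this lift has $|\beta|<m/4$. Lifting is therefore linear on any subspace of small vectors. It also commutes with $K$, since $(s,k)$ changes $\beta$ to $\beta+s\circ\alpha$, which has weight less than $m/2$.

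**Step 4: An extra automorphism.** For $x\in V$, let $U_x\subseteq M=N^*$ be the annihilator of the stabiliser $N_x$. Its elements are the characters of $N$ that occur in the complex permutation representation on the orbit $Nx$. So $U=\bigcup_xU_x$ is $K$-invariant and has at most $|V|$ elements. In particular, every vector in $U_x+U_y$ is small.

Since $N$ acts faithfully, $U$ spans $M$. The lifts of its elements therefore span a submodule $M'$ with $M'+\langle e\rangle=\tilde M$. For $g=(\mathbf 1,0)\in K$, we have $(g-1)\mathbf 1=e$ and $(g-1)e=0$. Hence $e\in(g-1)M'\subseteq M'$, and $M'=\tilde M$.

Choose a linear form $\nu$ on $\tilde M$ with $\nu(e)=1$. The map $v\mapsto\nu(\tilde v)$ is linear on $U_x$, so it defines an element of $N/N_x$. Let $f$ act on the orbit $Nx$ by this element. Then $f$ is a permutation of $V$ that commutes with $N$.

The same map is linear on $U_x+U_y$, so some element of $N$ agrees with $f$ at both $x$ and $y$. Hence $f$ preserves adjacency and non-adjacency, and $f\in\Gamma$. As $f$ centralises $N$ and $K$ is faithful on $N$, we have $f\in N$.

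Regarded as a linear form on $M$, the element $f$ satisfies $f(v)=\nu(\tilde v)$ for all $v\in U$. These lifts span $\tilde M$, so $\nu$ factors through $M$. This contradicts $\nu(e)=1$. ∎
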